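\documentclass[onecolumn, prl, aps]{revtex4}
\usepackage{amsmath,amssymb}
\def\E{\mathbb{E}}
\def\logit{\operatorname{logit}}
\newcommand{\head}[1]{\par\medskip\noindent{\sf\textbf{#1}}\par\noindent}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\begin{document}

\title{Deep-layered machines acquire their Occam's razor long before they collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
A random deep-layered machine of width $k$ and depth of order $2^k$ is known to produce a typical output $F$ with probability $2^{-K(F)+O(k)}$, where $K$ is the Kolmogorov complexity.
We determine the probability of every output, at every width and depth, to within absolute constant factors.
It follows that this law holds exactly when the depth lies between the orders $2^k/k$ and $k2^k$.
Its exponent appears far sooner: the slope of log probability against complexity reaches $-1$ at depth $2^{k/2-o(k)}$, and no earlier.
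\end{abstract}

\maketitle

\noindent
When the parameters of a system are drawn at random, its behavior is often much simpler than chance would suggest.
This simplicity bias has been measured in RNA folding, gene regulation and neural networks \cite{Dingle, Johnston, Mingard}.

Fink \cite{Fink} recently derived it in a solvable model, a machine with $n$ layers of $k$ random Boolean functions.
He proved that each layer increases the bias.
He also found that, when $n$ is of order $2^k$, almost all outputs of each nonconstant Hamming weight satisfy
\begin{equation}
\Pr(F)=2^{-K(F)+O(k)}.
\label{law}
\end{equation}
But $2^k$ is also the depth at which the machine collapses onto true and false.
For smaller depths, that work gives the direction of the bias and leaves its size open.

Here we give one formula for $\Pr(F)$ that holds for all $k$, $n$ and $F$, with an error of $O(1)$ in the exponent.
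It yields necessary and sufficient conditions for eq.~(\ref{law}), the strength of the bias as a function of depth, and the distribution of the true Kolmogorov complexity.
In particular, the bias attains its full exponent at about the square root of the collapse depth.

\head{Input-output map}
The machine has $k\ge2$ arguments, $n\ge0$ layers of $k$ nodes, and one output node.
Every node applies an independent, uniformly random Boolean function to the $k$ values beneath it.
Set
\[
\ell=2^k,\qquad m=\ell/2,\qquad N=n+1,\qquad \rho=1-1/\ell,\qquad B_i(y)=\tbinom{\ell}{i}y^i(1-y)^{\ell-i}.
\]
We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.
Constants are absolute unless stated otherwise, apart from the usual dependence of $K$ on the universal computer.

A layer is a uniformly random map of $\{0,1\}^k$ to itself.
Inserting one at the bottom of a machine therefore resamples its truth table with replacement.
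So functions of equal Hamming weight are equally likely, and the probability $q_i(n)$ of weight $i$ obeys \cite{Fink}
\[
q_i(0)=B_i(1/2),\qquad q_i(n+1)=\sum_j A_{ij}q_j(n),\qquad A_{ij}=B_i(j/\ell).
\]
This is the neutral Wright--Fisher chain of population genetics \cite{Ewens}.
As $q_i=q_{\ell-i}$, we need only consider weights $w\le m$.
From \cite{Fink} we use one inequality, proved there by total positivity:
\begin{equation}
\frac{q_{i+1}(n+1)}{q_i(n+1)}\le\frac{q_{i+1}(n)}{q_i(n)},\qquad 0\le i<m,\quad n\ge0.
\label{mono}
\end{equation}

Following \cite{Fink}, let $K_w=\log_2\binom{\ell}{w}$ be the effective complexity of weight $w$.
Every $F$ of weight $w$ has probability
\[
\Pr(F)=p_w(n)=2^{-K_w}q_w(n).
\]
Its conditional complexity $K(F\,|\,k,w)$ is at most $K_w+O(1)$, and is below $K_w-s$ for at most a fraction $2^{1-s}$ of the class.
Call $F$ \emph{typical} if $K(F)\ge K_w-k$.
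All but a fraction $2^{1-k}$ of each class is typical, and typical functions have $K(F)=K_w+O(k)$.
Eq.~(\ref{law}) needs such a restriction, since parity is simple but has probability at most $1/\binom{\ell}{m}$.

\head{Simplicity bias}
Let $D(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$.
For $0\le x\le 1/2$, define the least cost of moving the density of ones from $1/2$ to $x$,
\begin{equation}
I_n(x)=\min\Big\{\sum_{s=0}^{n}D(y_s\|y_{s+1}) \;:\; y_s\in[0,1],\ y_0=x,\ y_{n+1}=\tfrac12\Big\},
\label{cost}
\end{equation}
which does not depend on the width. Define also the scale
\[
\sigma_w(n)=\min\big\{\ell,\ \ w^{1/2}+n^{1/2}w^{3/4}\ell^{-1/4}+n^2/\ell\big\}.
\]

\noindent\textbf{Theorem.}
\emph{For all $k\ge2$ and $n\ge0$, every function $F$ of weight $w$ or $\ell-w$, with $1\le w\le m$, has probability}
\begin{equation}
\Pr(F)\asymp 2^{-K_w}\,\frac{\rho^n\,e^{-\ell I_n(w/\ell)}}{\sigma_w(n)}.
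\label{main}
\end{equation}
\emph{True and false each have probability $\asymp e^{-\ell I_n(0)}$. Uniformly in $x$ and $n$,}
\begin{equation}
I_n(x)=\frac{\arcsin^2(1-2x)}{2N}\,\exp\Big[O\Big(\frac{\ln(N+1)}{N}\Big)\Big].
\label{arc}
\end{equation}

The theorem is established in the \emph{Proof} section.
There we also show that $I_n$ is continuous, that $I_n+H_2\ln2$ is nondecreasing, where $H_2$ is the binary entropy, and that for $0<x<1/2$,
\begin{equation}
0\le -I_n'(x)\lesssim\frac1{N\sqrt x},\qquad -I_n'(x)=2\ln\Big(1+\frac1{N\sqrt x}\Big)+O(1).
\label{deriv}
\end{equation}
We now draw two consequences.

First, we find when eq.~(\ref{law}) holds.
The largest gap between $\ln\Pr(F)$ and $\ln 2^{-K_w}$ among nonconstant outputs is $\Delta=\max_{1\le w\le m}\ln(1/q_w(n))$.
By eq.~(\ref{main}), $\Delta=\ell I_n(1/\ell)-n\ln\rho+O(k)$.
Also $\Delta\ge\ln(\ell-1)$, because the $q_w$ sum to one.
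Eq.~(\ref{arc}) then gives $\Delta\asymp \ell/N+n/\ell+k$ and, as $k,n\to\infty$,
\[
\Delta=(1+o(1))\Big(\frac{\pi^2\ell}{8n}+\frac n\ell\Big)+O(k).
\]
Hence eq.~(\ref{law}) holds for all typical nonconstant outputs if and only if
\begin{equation}
2^k/k\lesssim N\lesssim k\,2^k.
\label{window}
\end{equation}
The leading-order law $\Pr(F)=2^{-K(F)+o(\ell)}$ holds for them if and only if $n\to\infty$, however slowly, and $n=o(\ell^2)$.
At the other extreme, $\Pr(F)\propto2^{-K_w}$ holds to within constant factors across nonconstant outputs if and only if $N\gtrsim\ell$.
Indeed, such depths have $\sigma_w\asymp\ell$ and $\ell I_n\lesssim1$, while at every depth $q_m/q_{m/2}\asymp e^{\ell I_n(1/4)}$.

Second, we evaluate the simplicity-bias exponent
\[
\alpha(i,n)=\frac{\log_2p_i(n)-\log_2p_{i+1}(n)}{K_{i+1}-K_i},
\]
which was shown in \cite{Fink} to increase with $n$.
Fix $\varepsilon>0$.
For $1\le i\le(\frac12-\varepsilon)\ell$, with constants depending only on $\varepsilon$,
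\begin{equation}
\alpha(i,n)=\min\Big\{1,\frac{2\ln N}{\ln(\ell/i)}\Big\}+O\Big(\frac1k+\frac1{\ln(N+1)}\Big).
\label{slope}
\end{equation}

To see this, put $r_i=\ln(q_{i+1}/q_i)$, $\lambda=\ln(\ell/i)$ and $\Lambda=\ln\frac{\ell-i}{i+1}$.
Then $\alpha=1-r_i/\Lambda$, with $\Lambda=\lambda+O(1)$ and $\Lambda\gtrsim1$.
Eqs.~(\ref{main}) and (\ref{deriv}) give $r_i=\max(0,\lambda-2\ln N)+O(1)$.
This proves eq.~(\ref{slope}) with error $O(1/\lambda)$, which suffices if $\ell$ is bounded or $\ell/i\ge\min(N,\sqrt\ell)$.

In the remaining case, the minimum in eq.~(\ref{slope}) is $1$.
The sequence $p_j$ is a mixture of the sequences $y^j(1-y)^{\ell-j}$, so it is log-convex, and $r_{j+1}\ge r_j-O(1/j)$ for $1\le j<m$.
With $h=\lfloor\sqrt i\rfloor$, it follows that
\[
h^{-1}\ln(q_i/q_{i-h})-O(h/i)\le r_i\le h^{-1}\ln(q_{i+h}/q_i)+O(h/i).
\]
By eqs.~(\ref{main}) and (\ref{deriv}), both sides are $O(\ell^{-1/4}+N^{-1/2})$, which completes the argument.

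Thus at depth $n=2^{\beta k}$, with $\beta>0$ fixed, the simplest nonconstant functions have exponent $\min(1,2\beta)+o(1)$.
As $k\to\infty$, the exponent tends to $1$ uniformly over $1\le i\le(\frac12-\varepsilon)\ell$ if and only if $n\ge2^{k/2-o(k)}$.
Necessity comes from $i=1$, where the error $O(1/\lambda)$ is $O(1/k)$.

\head{Distribution of complexity}
How often is the output compressible?
Let $C_K(n)=\Pr(K(F)\le K)$.
Here $K(F)$ is the true Kolmogorov complexity, and atypical and constant outputs are included.
There is a constant $C_0$ such that, for all $n$ and all $C_0k\le K\le\ell$,
\begin{equation}
C_K(n)=\exp\big[-\ell I_n(x)+O(k)\big],\qquad x=H_2^{-1}(K/\ell)\in[0,\tfrac12].
\label{dist}
\end{equation}

For $n>\ell$ this holds because $\ell I_n\lesssim1$ and the constant functions have probability $\asymp1$.
For $n\le\ell$, the theorem gives
\[
q_w=e^{-\ell I_n(w/\ell)+O(k)},\qquad p_w=e^{-\ell(I_n+H_2\ln2)(w/\ell)+O(k)},\qquad 0\le w\le m.
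\]
Since $I_n$ is nonincreasing, the weights $w\le\ell x$ contribute at most $e^{-\ell I_n(x)+O(k)}$.
Since $I_n+H_2\ln2$ is nondecreasing, each function with $\ell x<w\le m$ has probability at most $2^{-K}e^{-\ell I_n(x)+O(k)}$, and fewer than $2^{K+1}$ functions have $K(F)\le K$.
This is the upper bound.

For the lower bound take $w=\lfloor\ell x\rfloor$.
This class has at least $2^{K-O(k)}$ members, each of probability at least $2^{-K}e^{-\ell I_n(x)-O(k)}$.
Those with lexicographic rank at most $2^{K-C_0k}$ have $K(F)\le K$ if $C_0$ is large enough, and eq.~(\ref{dist}) follows.

So compression by a fixed fraction has probability $\exp[-\Theta(\ell/N)+O(k)]$.
It stops being exponentially rare in $\ell$ as soon as the depth diverges.

\head{Discussion}
Occam's razor arrives in stages, which Table I lists.
The reason is that a function pays $K_w$ bits to be singled out within its class, but at most about $\ell/N+k$ bits for the machine to reach that class before it collapses.
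Depth removes the second cost gradually.

\begin{center}
\begin{tabular}{l@{\qquad}l}
\emph{Property of nonconstant outputs} & \emph{Holds if and only if}\\[2pt]
$\Pr(F)=2^{-K(F)+o(2^k)}$ for typical $F$ & $1\ll n\ll4^k$\\
$\alpha(i,n)\to1$ uniformly for $1\le i\le(\frac12-\varepsilon)2^k$ & $n\ge2^{k/2-o(k)}$\\
$\Pr(F)=2^{-K(F)+O(k)}$ for typical $F$ & $2^k/k\lesssim n\lesssim k2^k$\\
$\Pr(F)\propto2^{-K_w}$ to within constant factors & $n\gtrsim2^k$
\end{tabular}
\end{center}
\noindent TABLE I: \textbf{Depth thresholds as $k\to\infty$.}
Ref.~\cite{Fink} obtained the third property at depths of order $2^k$, together with the decay $e^{-n/\ell}$ that sets its upper limit.
\medskip

Apart from \cite{Fink}, the closest earlier work comes from population genetics.
The near uniformity of surviving gene frequencies goes back to Fisher and Wright \cite{Ewens}.
Papangelou \cite{Papangelou} proved a large-deviation principle for many generations of a much larger population, whose rate is the squared arc length in eq.~(\ref{arc}).
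Path costs like eq.~(\ref{cost}) are standard for a fixed number of generations \cite{Azencott}.
These large-deviation results give the logarithm of a probability to leading order.
Bounds within constant factors are known for the related Jacobi diffusions \cite{Nowak}.
Eq.~(\ref{main}) reaches that precision for the discrete chain, at all times and right up to the absorbing states.

Our proof adapts three classical tools: Cram\'er's exponential tilting, Lindeberg's replacement method, and the step-by-step Gaussian comparison used in local limit theorems for Markov chains \cite{Konakov}.

\head{Proof}
We tilt the chain so that it follows the cheapest path in eq.~(\ref{cost}), and compare its fluctuations with Gaussians (steps 1--5).
This works when $w$ is large compared with $n^2/\ell$.
We reach the other weights by running the chain backwards (steps 6 and 7).

\step{1. The cheapest path.}
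Let $c(y)=y(1-y)$ and $\logit y=\ln\frac y{1-y}$. For a path $(y_s)$, put
\[
c_s=c(y_s),\qquad d_s=y_{s+1}-y_s,\qquad \eta_s=\logit y_{s+1}-\logit y_s .
\]
The cost is convex, so a path with the right endpoints is a minimizer if it solves the stationarity equations
\begin{equation}
\eta_s=d_{s-1}/c_s,\qquad 1\le s\le n.
\label{EL}
\end{equation}
For $x=1/2$ we take the constant path, for which eqs.~(\ref{arc}) and (\ref{path})--(\ref{reg}) are immediate or proved as below.
For $x<1/2$, each $y_1\in(x,1/2]$ generates an increasing solution.
Its endpoint $y_N$ is continuous in $y_1$ and is at least $1/2$ when $y_1=1/2$.
It tends to $x$ as $y_1\downarrow x$ (for $x=0$, because $\eta_s\le1/(1-y_s)$).
So some solution has $y_N=1/2$, and we fix it.

Let $\beta_s=d_{s-1}/y_s$, so that $\beta_1\le1$.
For $1\le s\le n$ we have $\beta_s=(1-y_s)\eta_s$ and $\beta_{s+1}=(1-y_s)(1-e^{-\eta_s})$.
Since $1/(1-e^{-\eta})\ge1/\eta+1/2$, we get $1/\beta_{s+1}\ge1/\beta_s+1/2$.
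Hence $\eta_s\le4/(s+1)$.

Next let $E_s=d_s^2/c_{s+1}$.
For $s\ge1$, eq.~(\ref{EL}) gives $E_{s-1}=c_s\eta_s^2$, while the definition of $\eta_s$ gives $E_s=4c_s\sinh^2(\eta_s/2)$.
So $E_s/E_{s-1}=e^{O(\eta_s^2)}$, and $E_s=E_ne^{O(1/(s+1))}$ for $0\le s\le n$.
On $[y_s,y_{s+1}]$ with $s\ge1$, the function $c$ varies by a factor of at most $e^{\eta_s}$.
On $[y_0,y_1]$, concavity gives $c_1(y-x)/d_0\le c(y)\le c_1$.
In both cases,
\[
D(y_s\|y_{s+1})=\int_{y_s}^{y_{s+1}}\frac{y-y_s}{c(y)}\,dy=\frac{E_n}2\,e^{O(1/(s+1))},\qquad
\int_{y_s}^{y_{s+1}}\frac{dy}{\sqrt{c(y)}}=\sqrt{E_n}\,e^{O(1/(s+1))}.
\]
These sum to $I_n(x)$ and $\arcsin(1-2x)$ respectively. Eliminating $E_n$ proves eq.~(\ref{arc}).

We also obtain $\sqrt{y_{s+1}}-\sqrt{y_s}\asymp\sqrt{E_s}\asymp\arcsin(1-2x)/N$.
One of $\sqrt x$ and $\arcsin(1-2x)$ is of order one, so
\begin{equation}
\sqrt{y_s}\asymp\sqrt x+s/N,\qquad d_s\lesssim\sqrt{y_{s+1}}/N.
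\label{path}
\end{equation}
Define $v_s=1/(\ell c_s)$, which is nonincreasing in $s$, and $\kappa_s=\ell\sum_{t<s}d_t^2$.
Eq.~(\ref{path}) gives $v_s\kappa_s\lesssim s/N^2$, and
\begin{equation}
V:=\sum_{s=1}^nv_s\asymp\frac{n}{\ell(\sqrt x+1/N)},\qquad \sum_{s=1}^nv_s\kappa_s\lesssim1.
\label{sums}
\end{equation}

The function $I_n$ is finite, convex and lower semicontinuous on $[0,1/2]$, hence continuous.
Varying only $y_0$ gives a smooth upper bound that touches $I_n$ at $x$, so $I_n'(x)=-\eta_0$ for $0<x<1/2$.
Thus $(I_n+H_2\ln2)'=-\logit y_1\ge0$.
Moreover $\eta_0=\ln(y_1/x)+O(1)$ and $0\le\eta_0\le2\ln(y_1/x)$.
With eq.~(\ref{path}) and $\sqrt{y_1}-\sqrt x\lesssim1/N$, this proves eq.~(\ref{deriv}).

Finally, for $n\ge1$, repeating a point of a path shows that $I_n\le I_{n-1}$.
Deleting $y_n$ shows that $I_{n-1}-I_n\le D(y_{n-1}\|\frac12)\le4(d_{n-1}+d_n)^2$.
Together with eq.~(\ref{deriv}), this gives
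\begin{equation}
0\le I_{n-1}(x)-I_n(x)\lesssim N^{-2},\qquad 0\le I_n(0)-I_n(x)\lesssim\sqrt x/N.
\label{reg}
\end{equation}

\step{2. Tilting.}
Let $x=w/\ell$.
Let $Y_s$ be the density of ones at depth $n-s$, with $Y_N=1/2$, so that the chain runs from $s=N$ down to $s=0$.
For $s\ge1$ put $Z_s=(Y_s-y_s)/c_s$, and note that $Z_N=0$.
Given a density $y=y_{s+1}+c_{s+1}z$, with $y_s>0$, define
\[
\zeta=\frac z{1-d_sz},\qquad \tilde y=y_s+c_s\zeta .
\]
Here $1-d_sz>0$, and direct substitution gives
\[
\tilde y=\frac{y_s}{y_{s+1}}\,\frac{y}{1-d_sz},\qquad 1-\tilde y=\frac{1-y_s}{1-y_{s+1}}\,\frac{1-y}{1-d_sz}.
\]
Therefore
\[
B_j(y)=B_j(\tilde y)\,(1-d_sz)^\ell\exp\big[-\ell D(y_s\|y_{s+1})+\eta_s(j-\ell y_s)\big].
\]
For $s\ge1$ and $j=\ell Y_s$, the last term in the exponent equals $\ell d_{s-1}Z_s$ by eq.~(\ref{EL}).
For $s=0$ and $j=w$ it vanishes.

In steps 2--5, $\E$ refers to the tilted chain, in which $\ell Y_s$ is binomial with parameters $\ell$ and $\tilde y$ given $Y_{s+1}=y$.
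Set
\[
\omega_s(z)=\big[(1-d_sz)e^{d_sz}\big]^\ell\in[0,1],\qquad
\langle f\rangle=\E\Big[f(Z_1)\prod_{s=0}^n\omega_s(Z_{s+1})\Big].
\]
Multiplying the transition probabilities and summing over trajectories gives the identity
\begin{equation}
q_w(n)=e^{-\ell I_n(x)}B_w(x)\,\langle G\rangle,\qquad G(z)=e^{-\ell D(x\|x+c_0\zeta)},
\label{tilt}
\end{equation}
where $\zeta=z/(1-d_0z)$.
For $w=0$ it holds with $G=1$, because then $B_0(y)=(1-y_1)^\ell(1-d_0z)^\ell$.
In particular, $q_0(n)\le e^{-\ell I_n(0)}$ for every $n$.

\step{3. One layer.}
Let $\gamma_S(z)=S^{-1/2}e^{-z^2/2S}$ and $T_sf(z)=\E[f(Z_s)\,|\,Z_{s+1}=z]$.
We first record two bounds, valid for all $S>0$:
\begin{equation}
|\gamma_S(\zeta)-\gamma_S(z)|\lesssim d_s,\qquad
\gamma_S(z)\,\big|\omega_s(z)-e^{-\ell d_s^2z^2/2}\big|\lesssim d_s.
\label{small}
\end{equation}
The first holds because $1/\zeta=1/z-d_s$, the numbers $z$ and $\zeta$ have the same sign, and $z^2|\gamma_S'(z)|\lesssim1$.
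For the second, put $t=d_sz$.
If $|t|\le1/2$, the difference is $O(\ell|t|^3e^{-\ell t^2/4})=O(|t|)$.
Otherwise it is at most $1\le2|t|$.
Now use $|z|\gamma_S(z)\le1$.

We claim that if $1\le s\le n$ and $v_s\lesssim S$, then for some constant $L\ge1$,
\begin{equation}
|T_s\gamma_S(z)-\gamma_{S+v_s}(z)|\lesssim d_s+\frac{v_s^2}{S^2}+\frac{v_s}{\sqrt S}\big(1+\gamma_{LS}(z)\big).
\label{one}
\end{equation}
Write $v=v_s$.
Given $z$, we have $Z_s=\zeta+\xi$, where $\xi$ is $v$ times a centered binomial variable.
Its variance is $u=v\,c(\tilde y)/c_s$, and $|u-v|\le v|\zeta|$ because $|c'|\le1$.

Suppose that $|\zeta|\le1$, so $u\le2v$.
The third absolute moments of the $\ell$ summands of $\xi$ total at most $uv$, and $|\gamma_S'''|\lesssim S^{-2}$.
Replacing the summands one at a time by Gaussians gives $\E\gamma_S(\zeta+\xi)=\gamma_{S+u}(\zeta)+O(v^2/S^2)$.
Furthermore,
\[
|\gamma_{S+u}(\zeta)-\gamma_{S+v}(\zeta)|\le v|\zeta|\max_{S\le S'\le S+2v}|\partial_{S'}\gamma_{S'}(\zeta)|\lesssim vS^{-1/2}\gamma_{LS}(\zeta).
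\]

Suppose instead that $|\zeta|>1$.
Each of $\gamma_S(t)$, $|t\gamma_S'(t)|$ and $|t^2\gamma_S''(t)|$ is $O(S^{-1/2})$.
Treating $|\xi|\le|\zeta|/2$ and $|\xi|>|\zeta|/2$ separately, we get for all real $\xi$
\[
|\gamma_S(\zeta+\xi)-\gamma_S(\zeta)-\xi\gamma_S'(\zeta)|\lesssim S^{-1/2}\xi^2/\zeta^2 .
\]
Average this over our $\xi$, and also over a centered Gaussian of variance $v$.
This gives $|\E\gamma_S(\zeta+\xi)-\gamma_{S+v}(\zeta)|\lesssim S^{-1/2}(u+v)/\zeta^2\lesssim vS^{-1/2}$.

In both cases, eq.~(\ref{small}) lets us replace $\zeta$ by $z$, which proves eq.~(\ref{one}).
When $S\lesssim1$, its right side is at most $O(d_s+v_s/S)$. We call this the crude bound.

\step{4. All layers.}
Suppose that $n\ge1$, $V\le1$ and $v_1/2\le S\le1$. We show that
\begin{equation}
\langle\gamma_S\rangle=a+O(1)\qquad\text{for some } a\asymp(S+V)^{-1/2}.
\label{all}
\end{equation}

We need a preliminary estimate.
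Let $1\le s\le n$ and $v_s\lesssim S'\lesssim1$, and apply the crude bound to $\gamma_{S'}$ successively at layers $s+1,\dots,n$.
The $d_t$ sum to at most $1/2$, and the other errors sum to $O(\ln(1+V/S'))$. Hence
\begin{equation}
\E\gamma_{S'}(Z_{s+1})\lesssim(S'+v_{s+1}+\dots+v_n)^{-1/2}+S'^{-1/4}.
\label{pre}
\end{equation}

Now define $\Phi_s(z)=a_se^{-z^2/2S_s}$ by
\[
a_1=S^{-1/2},\quad \frac1{S_1}=\frac1S+\ell d_0^2,\qquad
a_{s+1}=\frac{a_s}{\sqrt{1+v_s/S_s}},\quad \frac1{S_{s+1}}=\frac1{S_s+v_s}+\ell d_s^2 .
\]
Let $U_s=S+v_1+\dots+v_{s-1}$.
The map $t\mapsto t/(1+v_st)$ is increasing with slope at most one, so by induction
\[
1/U_s\le1/S_s\le1/U_s+\kappa_s .
\]
Thus $v_s\lesssim S_s\le2$, and $1+v_s/S_s$ lies between $U_{s+1}/U_s$ and $(1+v_s\kappa_s)U_{s+1}/U_s$.
By eq.~(\ref{sums}), $a_N\asymp U_N^{-1/2}=(S+V)^{-1/2}$.
Also $a_s\le U_s^{-1/2}$, so $\Phi_s=\theta_s\gamma_{S_s}$ with $\theta_s\le1$.
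By construction, $\Phi_{s+1}(z)=\theta_s\gamma_{S_s+v_s}(z)\,e^{-\ell d_s^2z^2/2}$.

Consider $\mu_s=\E[\Phi_s(Z_s)\prod_{t=s}^n\omega_t(Z_{t+1})]$.
We have $\mu_N=a_N$, and $\mu_1=\langle\gamma_S\rangle+O(1)$ by eq.~(\ref{small}).
The Markov property and $0\le\omega_t\le1$ give $|\mu_s-\mu_{s+1}|\le\E|(\omega_sT_s\Phi_s-\Phi_{s+1})(Z_{s+1})|$.
So by eqs.~(\ref{small}) and (\ref{one}),
\[
|\mu_s-\mu_{s+1}|\lesssim d_s+\frac{v_s^2}{S_s^2}+\frac{v_s}{\sqrt{S_s}}\big(1+\E\gamma_{LS_s}(Z_{s+1})\big).
\]
If $\kappa_s>1/U_s$, then $1/S_s\le2\kappa_s$, and the crude bound gives $O(d_s+v_s\kappa_s)$.
These terms sum to $O(1)$.
Otherwise $S_s\asymp U_s\asymp U_{s+1}$, and eq.~(\ref{pre}) bounds the right side by a constant times
\[
d_s+v_s\big[v_1U_s^{-2}+U_s^{-1/2}(S+V)^{-1/2}+U_s^{-3/4}\big].
\]
Since $v_s=U_{s+1}-U_s$, the sum of the second term over $s$ is bounded by a constant times the integral of the bracket over $S\le U\le S+V$.
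That integral is $O(1)$, which proves eq.~(\ref{all}).

\step{5. The Gaussian range.}
We show that, for a small absolute constant $\epsilon_0$,
\begin{equation}
\langle G\rangle\asymp(1+V/v_0)^{-1/2}\qquad\text{whenever } V\le\epsilon_0,
\label{G}
\end{equation}
where $v_0=\infty$ if $w=0$.
For $n=0$ both sides equal one, so let $n\ge1$.
For $w\ge1$,
\[
\ell D(x\|x+c_0\zeta)=\frac1{v_0}\int_0^\zeta\frac{c_0\,t\,dt}{c(x+c_0t)},\qquad \Big|\frac{c(x+c_0t)}{c_0}-1\Big|\le|t|.
\]
The left side is therefore at least $\min(\zeta^2,1)/4v_0$, and it is at most $\zeta^2/v_0$ when $|\zeta|\le1/2$.

If $v_0>1/2$, the upper bound in eq.~(\ref{G}) follows from $G\le1$.
Otherwise take $S=2v_0$.
Then $G\le e^{-\zeta^2/2S}+e^{-1/2S}\le\sqrt S\,(\gamma_S(z)+O(1))$ by eq.~(\ref{small}), and eq.~(\ref{all}) applies.

For the lower bound take $S=\min(v_0/2,\epsilon_0)$, noting that $v_1\le\min(v_0,V)\le2S$.
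For $w\ge1$, we have $G\ge e^{-\zeta^2/2S}-e^{-1/8S}$.
So $G\ge\sqrt S\,(\gamma_S(z)-O(1))$, which is also true for $w=0$.
As $S+V\le2\epsilon_0$, the main term of eq.~(\ref{all}) dominates the errors once $\epsilon_0$ is small.
Hence $\langle G\rangle\gtrsim(1+V/S)^{-1/2}\gtrsim(1+V/v_0)^{-1/2}$.

By eq.~(\ref{sums}), there is an absolute constant $M\ge1$ such that $V\le\epsilon_0$ whenever
\begin{equation}
Mn^2\le\ell\max(w,1).
\label{range}
\end{equation}
For $w\ge1$ we have $v_0\asymp1/w$, so $1+V/v_0\asymp1+n\sqrt x$.
Stirling's formula gives $B_w(x)\asymp w^{-1/2}$.
In the range (\ref{range}), $\rho^n\asymp1$ and $\sigma_w(n)\asymp[w(1+n\sqrt x)]^{1/2}$.
So eqs.~(\ref{tilt}) and (\ref{G}) prove the theorem in this range, including the case $w=0$.

\step{6. The leading transient eigenvector.}
In this step and the next, the indices $i$ and $j$ run over $1,\dots,\ell-1$, and $\bar\jmath=\min(j,\ell-j)$.
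On these indices $A$ is a positive matrix, with positive left eigenvector $i(\ell-i)$ and eigenvalue $\rho$.
Let $\pi$ be its right Perron eigenvector, normalized to sum to one. It is symmetric about $m$.
We show that
\begin{equation}
\pi_i\asymp1/\ell.
\label{flat}
\end{equation}

Let $X_j$ be binomial with parameters $\ell$ and $j/\ell$.
The function $g_i(j)=\min\{j(\ell-i),i(\ell-j)\}/\ell$ vanishes at $0$ and $\ell$, and it differs from $-|j-i|/2$ by an affine function of $j$.
Pairing it with $A\pi=\rho\pi$ gives
\begin{equation}
\sum_j\Gamma_{ij}\pi_j=\frac1\ell\sum_jg_i(j)\pi_j\le\frac{\bar\imath}\ell,\qquad
\Gamma_{ij}=\tfrac12\big(\E|X_j-i|-|j-i|\big)\ge0.
\label{tent}
\end{equation}
De Moivre's identity \cite{Diaconis} states that
\[
\E[X_j-j;\,X_j\ge i]=\E[j-X_j;\,X_j<i]=i(1-j/\ell)A_{ij}.
\]
Since $\Gamma_{ij}$ equals $\E(X_j-i)_+$ for $j\le i$ and $\E(i-X_j)_+$ for $j>i$, we get $\Gamma_{ij}\le iA_{ij}$.
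The case $i=j$ gives $\E|X_j-j|\asymp\sqrt{\bar\jmath}$.
Also $\Gamma_{ij}\ge\frac12\E|X_j-j|-|i-j|$.
So for some absolute $\epsilon_1\le1/2$, we have $\Gamma_{ij}\ge\epsilon_1\sqrt{\bar\jmath}$ in the window $|i-j|\le\epsilon_1\sqrt{\bar\jmath}$.
This window contains $\gtrsim\sqrt{\bar\jmath}$ indices $i$, each with $1\le\bar\imath\le2\bar\jmath$.

Let $J$ be an interval of indices containing an index $h$.
Divide eq.~(\ref{tent}) by $\bar\imath$, and sum over the union of the windows of all $j\in J$.
That union has $O(|J|+\bar h^{1/2})$ elements, so
\[
\sum_{j\in J}\pi_j\lesssim(|J|+\bar h^{1/2})/\ell.
\]
The function $j\mapsto A_{hj}$ is unimodal with peak $A_{hh}\asymp\bar h^{-1/2}$, and its sum is at most $\ell\int_0^1B_h+1\le2$.
Integrating the last display over its superlevel sets gives $\rho\pi_h=\sum_jA_{hj}\pi_j\lesssim1/\ell$.

This upper bound forces $\sum_j\bar\jmath\,\pi_j\gtrsim\ell$.
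For $i\le m$ we have $g_i(j)\ge i\bar\jmath/\ell$, so eq.~(\ref{tent}) gives $i\rho\pi_i\ge\sum_j\Gamma_{ij}\pi_j\gtrsim i/\ell$.
This proves eq.~(\ref{flat}).

\step{7. The remaining weights and depths.}
Put
\[
f_n(i)=\frac{q_i(n)}{\rho^n\pi_i},\qquad P_{ij}=\frac{A_{ij}\pi_j}{\rho\pi_i}.
\]
The rows of $P$ sum to one, and $f_{n+1}=Pf_n$.
By eq.~(\ref{mono}) and the Perron--Frobenius theorem, $q_{i+1}(n)/q_i(n)$ decreases to $\pi_{i+1}/\pi_i$ for $1\le i<m$.
So $f_n$ is nondecreasing on $[1,m]$, and it is symmetric about $m$.

Each visit of the original chain to weight $1$ is followed by absorption with probability at least $\rho^\ell\ge1/4$.
Hence $\sum_t(A^t)_{1j}\le4$ for every $j$.
By eq.~(\ref{flat}), $(P^t)_{1j}\lesssim(A^t)_{1j}$ for $t\le\ell$, so $\sum_{t\le\ell}\sum_{\bar\jmath<h}(P^t)_{1j}\lesssim h$.
There is thus an absolute integer $M'$ with the following property.
If $1\le h\le m$ and $M'h\le\min(n,\ell)$, then some $t\le M'h$ has $\sum_{\bar\jmath\ge h}(P^t)_{1j}\ge1/2$.
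For this $t$, monotonicity gives
\begin{equation}
\tfrac12f_{n-t}(h)\le f_n(1)\le f_n(w)\le f_n(h),\qquad 1\le w\le h.
\label{sandwich}
\end{equation}

Let $n_0=\lfloor\ell/(4MM')\rfloor$.
Suppose that $n\le n_0$ and that eq.~(\ref{range}) fails.
Take $h=\lceil Mn^2/\ell\rceil$.
Then $w<h\le2Mn^2/\ell$ and $M'h\le n/2$.
For all $t\le M'h$ and $0\le w'\le h$, eq.~(\ref{reg}) gives
\[
\ell\,|I_{n-t}(w'/\ell)-I_n(0)|\lesssim\ell h/n^2+\sqrt{h\ell}/n\lesssim1.
\]
Weight $h$ at depth $n-t$ lies in the range (\ref{range}), and $\sigma_h(n-t)\asymp h$.
So $q_h(n-t)\asymp e^{-\ell I_n(0)}/h$ for all these $t$.
For $w\ge1$, eqs.~(\ref{flat}) and (\ref{sandwich}) now give $q_w(n)\asymp e^{-\ell I_n(w/\ell)}/h$.
This is eq.~(\ref{main}), because $\sigma_w(n)\asymp h$.

For $w=0$, we apply eq.~(\ref{main}) at weight $1$, where it is now proved for all depths up to $n_0$.
Since $\sigma_1(n-t)\lesssim h$,
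\[
q_0(n)\ge\frac14\sum_{t=1}^hq_1(n-t)\gtrsim e^{-\ell I_n(0)}.
\]
The matching upper bound was found in step 2. So the theorem holds for all $n\le n_0$.

Finally, let $n\ge n_0$.
Then $N\gtrsim\ell$, so $\ell I_n\lesssim1$ and $\sigma_w(n)\asymp\ell$ for $1\le w\le m$.
The theorem at depth $n_0$ thus says that $f_{n_0}\asymp1$ and $q_0(n_0)\asymp1$.
Since $f_n=P^{n-n_0}f_{n_0}$ is an average of values of $f_{n_0}$, we get $q_w(n)\asymp\rho^n/\ell$ for $1\le w\le m$.
Since $q_0$ is nondecreasing in depth, $q_0(n)\asymp1$.
This completes the proof. \hfill$\square$

\end{document}
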